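Claude

*Autonomous unpublished manuscript*

*Research article*

# Existence, computation and nonuniqueness for Gaussian perturbations of regularized monotone wLCPs

**Abstract:** We take an arbitrary strictly feasible monotone weighted linear complementarity problem (wLCP) and add the matrix $I+\sigma G$ on a block of $n$ variables, where $G$ has independent $N(0,1/n)$ entries. The new problem need not be monotone or of class $P_0$. Suppose that the block lies in a convex cone of statistical dimension at most $\omega^2n$, where $\sigma,\omega$ are fixed and $\sigma\omega<1$. For $\sigma<\sqrt2$ this covers all data. We prove that, with probability at least $1-Ce^{-cn}$, a solution exists and a bisection method reaches any relative residual $\varepsilon\in[e^{-cn},1/2]$ by solving $O(\log^2(1/\varepsilon))$ monotone wLCPs. The constants do not depend on the data. Uniqueness ends earlier, at an explicit value $\sigma_u\approx1.1765$. For $\sigma<\sigma_u$, the perturbed block is with high probability unique among solutions of relative norm below $\exp(e^{cn})$. For $\sigma_u<\sigma<\sqrt2$, there are data, with additional unperturbed variables, that give at least three solutions with high probability.

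**Keywords:** weighted linear complementarity problem; nonmonotone problem; random matrix; statistical dimension; Kac–Rice formula

**Mathematics Subject Classification:** 90C33, 65K05, 60B20

## 1. Introduction

The weighted linear complementarity problem of Potra [12] asks for $x,s\in\mathbb R^N$ and $y\in\mathbb R^m$ with

$$x,s\ge0,\qquad Px+Qs+Ry=d,\qquad xs=w. \tag{1.1}$$

The data are $P,Q\in\mathbb R^{(N+m)\times N}$, a matrix $R\in\mathbb R^{(N+m)\times m}$ of rank $m$, a vector $d$ and a weight $w\ge0$. The product $xs$ is taken componentwise. The problem is monotone if $\Delta x^T\Delta s\ge0$ whenever $P\Delta x+Q\Delta s+R\Delta y=0$. Fisher markets and weighted centering problems are examples [12].

Two families of algorithms have been developed for (1.1). Interior-point methods have complexity bounds for monotone and sufficient problems [12, 13]. Least-squares methods can be run on any data. Tang and Zhou [17] gave a damped Gauss–Newton method, and He and Tang [10] gave a smooth Levenberg–Marquardt method. For the latter, accumulation points are stationary for a merit function, and they are solutions when $s=Mx+q$ with a $P_0$ matrix $M$. He and Tang also found that their randomly generated nonmonotone instances were about as easy as monotone ones. Their theory does not say when a nonmonotone problem has a solution, or how much work finds one. A worst-case answer is unlikely, since the $P_0$ LCP is already NP-complete [11].

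We answer these questions for problems with an arbitrary monotone part and a random part. Let $n\le N$, and let $E\in\mathbb R^{N\times n}$ consist of the first $n$ columns of the identity. Let $\sigma>0$, and let $G\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries. Starting from a strictly feasible monotone problem (1.1), consider

$$x,s\ge0,\qquad Px+Q\big(s-E(I+\sigma G)E^Tx\big)+Ry=d,\qquad xs=w. \tag{1.2}$$

This includes the test format $Ax=b$, $s=Mx+f-A^Ty$ of [10] with $M=M_0+I+\sigma G$, for any positive semidefinite $M_0$ and any $A$ of full row rank. The matrices sampled in [10] follow a different law and are not covered.

Problem (1.2) lies outside the classical theory even when $s=(I+\sigma G)x+q$. With probability tending to one, this matrix is not monotone for $\sigma>1/\sqrt2$. For $\sigma>1$ it has a negative real eigenvalue [14], so it is not $P_0$.

Our results hold with probability at least $1-Ce^{-cn}$, with constants independent of $N,m,P,Q,R,d,w$. Norms are measured relative to $\|E^Tx\|$ at $\sigma=0$. If that number is zero, the solution for $\sigma=0$ solves (1.2) for every $G$, and we exclude this case here.

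(i) Suppose the constraints confine $E^Tx$ to a convex cone of statistical dimension at most $\omega^2n$, with $\sigma,\omega$ fixed and $\sigma\omega<1$. This is automatic for $\sigma<\sqrt2$. Then (1.2) is solvable, and $O(\log^2(1/\varepsilon))$ monotone wLCPs suffice to reach any residual $\varepsilon\in[e^{-cn},1/2]$ (Theorem 4.1).

(ii) If $\sigma<\sigma_u\approx1.1765$, all solutions with $E^Tx$ of relative norm below $\exp(e^{cn})$ have the same block $E^Tx$. For every $\sigma\in(\sigma_u,\sqrt2)$ this fails for some data with $N>n$ (Theorem 5.1). Thus (i) also covers problems with several solutions.

The closest earlier work concerns Lotka–Volterra equilibria, the basic case being $s=(I+\sigma G)x+q$ with $w=0$. Clenet, Massol and Najim [6] proved unique solvability for $\sigma<1/\sqrt2$. Gueddari, Hachem and Najim [9] described the solution in the positive definite range. The physics calculations of Bunin [5] and Ros et al. [16] predict a unique equilibrium up to $\sqrt2$. In those models the deterministic part acts on each coordinate separately, apart from a mean interaction. Here it may couple the coordinates in any monotone way, and (ii) shows that this changes the uniqueness threshold.

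Several of our tools are borrowed. We count solutions by the Kac–Rice formula [2], which was applied to non-gradient systems in [7, 16]. We expose $G$ one direction at a time, following Bolthausen [4]. Berthier, Montanari and Nguyen [3] used such conditioning for nonseparable maps and a fixed number of iterations, whereas we need a number proportional to $n$. The statistical dimension is taken from Amelunxen et al. [1].

Section 2 reformulates (1.2) and states the method. Section 3 proves three Gaussian estimates. Section 4 establishes (i), Section 5 establishes (ii), and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e$ for the vector of ones and $\hat u=u/\|u\|$. The projection onto $K$ is $\Pi_K$. The vector $Z\in\mathbb R^n$ is standard Gaussian, and $\gamma_t$ is the density of $tZ$. A standard Gaussian matrix has independent $N(0,1)$ entries.

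Constants $c,C>0$ depend only on $\sigma,\omega$ and on an auxiliary tolerance $\eta$ when one is present. The constant in $O(\eta)$ does not depend on $\eta$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cn}$. By enlarging $C$, we may always assume that $n$ is large.

## 2. A bisection method

### 2.1. The reformulation

The following condition is slightly weaker than the one in the introduction and is assumed throughout.

**Assumption 2.1.** *Problem* (1.1) *is monotone, and its linear equation has a solution $(x^0,s^0,y^0)$ with $x^0>0$ and $s^0_i>0$ for $i>n$.*

For $z\in\mathbb R^n$, consider the monotone wLCP

$$x,s\ge0,\qquad Px+Q\big(s-E(E^Tx-z)\big)+Ry=d,\qquad xs=w. \tag{2.1}$$

**Lemma 2.1.** *Problem* (2.1) *is solvable for every $z$. All its solutions have the same block $J(z):=E^Tx$, and*

$$\|J(z)-J(z')\|^2\le(J(z)-J(z'))^T(z-z'). \tag{2.2}$$

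*Proof.* A strictly feasible monotone wLCP is solvable [12, 13], so we first check strict feasibility. The space $\mathcal L=\{(\Delta x,\Delta s):P\Delta x+Q\Delta s\in\operatorname{range}R\}$ has dimension at least $N$. If $(\alpha,\beta)\perp\mathcal L$, then $\alpha^T\beta\le0$. Otherwise the form $\Delta x^T\Delta s$, of signature $(N,N)$, would be nonnegative on the strictly larger space $\mathcal L+\mathbb R(\beta,\alpha)$.

Suppose (2.1) is not strictly feasible. Separation gives a nonzero $(\alpha,\beta)\ge0$ such that $\alpha^Tx+\beta^Ts$ is a nonpositive constant on the solutions of its linear equation. Then $(\alpha+EE^T\beta,\beta)\perp\mathcal L$, which forces $E^T\beta=0$. The constant therefore equals $\alpha^Tx^0+\beta^Ts^0>0$, a contradiction.

Now take solutions for $z$ and $z'$. They have the same weight, so $\Delta x^T\Delta s\le0$. With $\Delta u=E^T\Delta x$, monotonicity gives $\Delta x^T\Delta s\ge\|\Delta u\|^2-\Delta u^T\Delta z$. This proves both remaining claims. □

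Thus $J$ is Lipschitz and differentiable almost everywhere. Its derivative $\Lambda=\Lambda(z)$ satisfies $\|\Lambda v\|^2\le v^T\Lambda v$ for all $v$. Hence

$$\|\Lambda\|\le1,\qquad\|2\Lambda-I\|\le1,\qquad\|\Lambda\|_F^2\le\operatorname{tr}\Lambda\le n. \tag{2.3}$$

For $\kappa\ge1$ it also gives $\|v+(\kappa-1)\Lambda v\|^2\ge\|v\|^2+(\kappa^2-1)\|\Lambda v\|^2$, so

$$\det\big(I+(\kappa^2-1)\Lambda^T\Lambda\big)^{1/2}\le\det\big(I+(\kappa-1)\Lambda\big). \tag{2.4}$$

For $\theta\ge0$, the map $z\mapsto z+\theta J(z)$ is strongly monotone and Lipschitz, and is therefore a bi-Lipschitz bijection of $\mathbb R^n$.

The solutions of (1.2) are exactly the solutions of (2.1) at the points $z$ satisfying

$$z+\sigma GJ(z)=0. \tag{2.5}$$

Our second standing assumption limits $\sigma$.

**Assumption 2.2.** *The range of $J$ lies in a closed convex cone $K$ whose statistical dimension $\delta(K):=\mathbb E\|\Pi_KZ\|^2$ is at most $\omega^2n$, where $0<\omega\le1$ and $\sigma\omega<1$.*

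One can always take $K=\mathbb R^n_+$, for which $\delta(K)=n/2$. The assumption then reads $\sigma<\sqrt2$. Additional constraints allow larger $\sigma$. For example, the cone $\{u_1\le\dots\le u_n\}$ has $\delta(K)\le1+\log n$ [1], so it allows any fixed $\sigma$ when $n$ is large.

We separate the direction of $J(z)$ from its norm. Fix $\sigma'=(\sigma+1/\omega)/2$ and $L=\sigma/\sqrt{\sigma'^2-\sigma^2}$, so that $\sigma<\sigma'$ and $\sigma'\omega<1$. For a trial norm $r>0$, put

$$t=\frac{\sigma r}{\sqrt n},\qquad \ell_r(u)=\big(u,\;L(r-\|u\|)_+\big)\in\mathbb R^{n+1},\qquad V_r(z)=t\,\frac{\ell_r(J(z))}{\|\ell_r(J(z))\|}.$$

Minimizing over $\|u\|$ gives $\|\ell_r(u)\|\ge rL/\sqrt{1+L^2}=t\sqrt n/\sigma'$. With $u=J(z)$ and $u'=J(z')$, we have

$$\|V_r(z)-V_r(z')\|\le t\,\frac{\big(\|u-u'\|^2+L^2(\|u\|-\|u'\|)^2\big)^{1/2}}{\min\{\|\ell_r(u)\|,\|\ell_r(u')\|\}}\le\frac C{\sqrt n}\|z-z'\|. \tag{2.6}$$

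Let $g\in\mathbb R^n$ be standard Gaussian and independent of $G$. Then $\Gamma=(-\sqrt n\,G,\;g)$ is a standard Gaussian matrix. Consider

$$z=\Gamma V_r(z). \tag{2.7}$$

A solution of (2.7) with $\|J(z)\|=r$ solves (2.5). Call $r$ *low* if $\|J(z)\|>r$ at all solutions of (2.7), and *high* if $\|J(z)\|<r$ at all of them.

**Lemma 2.2.** *Equation* (2.7) *is solvable for each $r>0$. If one of $r_1<r_2$ is low and the other is high, then* (2.5) *has a solution with $r_1<\|J(z)\|<r_2$.*

*Proof.* The map $\Gamma V_r$ is continuous and bounded, so Brouwer's theorem gives the first claim. For the second, apply that theorem to

$$(z,r)\mapsto\Big(\Gamma V_r(z),\ \Pi_{[r_1,r_2]}\big(r\pm(\|J(z)\|-r)\big)\Big),$$

with the plus sign if $r_1$ is low and the minus sign otherwise. The hypothesis excludes fixed points with $r\in\{r_1,r_2\}$. At any other fixed point, $\|J(z)\|=r$. □

### 2.2. The algorithm

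From now on, put

$$b=\|J(0)\|,\qquad r_{\min}=\frac b{2+3\sigma},\qquad r_{\max}=\frac{4b}{1-\sigma\omega}.$$

For $r>0$, define the iterates

$$z^0_r=0,\qquad z_r^{i+1}=\Gamma V_r(z_r^i). \tag{2.8}$$

Each iteration solves one monotone wLCP (2.1).

**Algorithm 2.1.** (Bisection on the norm)

**Step 0:** Choose positive integers $k$ and $j$. Solve (2.1) at $z=0$. If $b=0$, return that solution. Otherwise draw $g$ and set $[r_-,r_+]:=[r_{\min},r_{\max}]$.

**Step 1:** Set $r:=(r_-+r_+)/2$ and compute $z^k_r$ by (2.8).

**Step 2:** If $\|J(z_r^k)\|>r$, set $r_-:=r$. Otherwise set $r_+:=r$.

**Step 3:** If Step 2 has been performed fewer than $j$ times, go to Step 1. Otherwise return a solution of (2.1) at $z=z^k_{r_-}$.

## 3. Gaussian estimates

We use three standard facts.

- A 1-Lipschitz function $F$ of a standard Gaussian vector has variance at most one, and $\mathbb P(F-\mathbb EF>a)\le e^{-a^2/2}$ for $a\ge0$.
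- A Lipschitz map $f$ satisfies Stein's identity $\mathbb E\,Z^Tf(Z)=\mathbb E\operatorname{tr}f'(Z)$.
- If $\Xi$ is an $n\times\nu$ standard Gaussian matrix and $\|A\|\le1$, then $\mathbb E\|A\Xi\|\le\|A\|_F+\sqrt\nu$ [8].

In particular, $\|\Gamma\|\le3\sqrt n$ and $\|G\|\le3$ w.o.p.

The first estimate shows how the cone controls the derivative of $J$.

**Lemma 3.1.** *For each $t,\eta>0$, w.o.p.*

$$\operatorname{tr}\Lambda(tZ)\le\omega\sqrt n\,\|J(tZ)\|/t+\eta n.$$

*Proof.* Put $f=J(tZ)/t$. By (2.3), only the case $\|f\|\le\sqrt n/\omega$ matters. For $0<\theta\le1/2$, the change of variables $Z\mapsto Z+\theta f$ gives

$$\mathbb E\Big[\det(I+\theta\Lambda)\exp\big(-\theta Z^Tf-\tfrac12\theta^2\|f\|^2\big)\Big]=1.$$

The eigenvalues of $\Lambda$ have modulus at most one, so $\log\det(I+\theta\Lambda)\ge\theta\operatorname{tr}\Lambda-\theta^2n$. Take $\theta$ small. On the event where $\|f\|\le\sqrt n/\omega$ and $\operatorname{tr}\Lambda>Z^Tf+\eta n/2$, the integrand is then at least $e^{cn}$. That event has probability at most $e^{-cn}$.

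Finally, $f\in K$ implies $Z^Tf\le\|\Pi_KZ\|\,\|f\|$, and $\|\Pi_KZ\|\le\omega(1+\eta/2)\sqrt n$ w.o.p. □

**Lemma 3.2.** *There is $\rho_1<1$, depending only on $\sigma,\omega$, with the following property. Fix $r>0$ and vectors $a,a'$ of the same dimension and of norm $t=\sigma r/\sqrt n$. If $\Xi$ is a standard Gaussian matrix with $n$ rows, then w.o.p.*

$$\|V_r(\Xi a)-V_r(\Xi a')\|\le\rho_1\|a-a'\|.$$

*Proof.* Assume $\theta:=\|a-a'\|/2>0$. Since $a+a'\perp a-a'$, we can write $\Xi a=Y+\theta\xi$ and $\Xi a'=Y-\theta\xi$, with $\xi$ standard Gaussian and independent of $Y$. Both vectors have the law of $tZ$. Put $u_\pm=J(Y\pm\theta\xi)$ and

$$F_1=\frac{\|u_+-u_-\|}{2\theta},\qquad F_2=\frac{\|u_+\|-\|u_-\|}{2\theta}.$$

Given $Y$, these are 1-Lipschitz functions of $\xi$. The second is odd, so $|F_2|\le\eta\sqrt n$ w.o.p. By (2.2) and Stein's identity,

$$\mathbb E[F_1^2\mid Y]\le\frac{\mathbb E[\xi^T(u_+-u_-)\mid Y]}{2\theta}=\mathbb E[\operatorname{tr}\Lambda(Y+\theta\xi)\mid Y]. \tag{3.1}$$

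Let $\bar X=\max\{\mathbb E\|J(tZ)\|/t,\ \sqrt n/\sigma'\}$. Lemma 3.1 and concentration give, w.o.p.,

$$\operatorname{tr}\Lambda(Y+\theta\xi)\le\omega\sqrt n\,\bar X+O(\eta)n\le(\sigma'\omega+O(\eta))\bar X^2.$$

By Markov's inequality, the conditional probability of failure given $Y$ is at most $\eta$ w.o.p. Since $\operatorname{tr}\Lambda\le n$, a bound of the same form holds w.o.p. for (3.1). Hence $F_1\le(\sqrt{\sigma'\omega}+O(\eta))\bar X$ w.o.p.

Concentration also gives $\|\ell_r(u_\pm)\|\ge t(\bar X-\eta\sqrt n)$ w.o.p. Substitution in (2.6) yields the factor $\sqrt{\sigma'\omega}+O(\eta)$, which is below one for small $\eta$. □

The next lemma lets us treat every solution as a Gaussian vector. It applies to an equation $z=\Gamma V(z)$ on a set $\mathcal Y$, in either of two settings.

**(a)** The equation is (2.7), with $t=\sigma r/\sqrt n$ and $\mathcal Y=\mathbb R^n$.

**(b)** The equation is (2.5), written with $\Gamma=-\sqrt n\,G$ and $V=\sigma J/\sqrt n$. Here $t>0$ is arbitrary and

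$$\mathcal Y=\{z:\ e^{-1/n}t\le\|V(z)\|\le t,\ \ \|z\|\le3\sigma\|J(z)\|\}.$$

Write $\mathbb P_z$ and $\mathbb E_z$ for conditioning on $\Gamma V(z)=z$. Under this conditioning,

$$\Gamma=\frac{zV^T}{\|V\|^2}+\tilde\Gamma(I-\hat V\hat V^T), \tag{3.2}$$

where $V=V(z)$ and $\tilde\Gamma$ is standard Gaussian.

**Lemma 3.3.** *In either setting, a fixed null subset of $\mathcal Y$ almost surely contains no solution. For every Borel set $\mathcal B$ of pairs $(\Gamma,z)$, the expected number of solutions $z\in\mathcal Y$ with $(\Gamma,z)\in\mathcal B$ is at most*

$$C\Big(\int_{\mathcal Y}\gamma_t(z)\,\mathbb P_z(\mathcal B)\,dz\Big)^{1/2}+Ce^{-cn}.$$

*Proof.* **The counting formula.** Put $\tau=\|V(z)\|$. The expected number equals

$$\int_{\mathcal Y}\gamma_\tau(z)\,\mathbb E_z\big[|\det(I-\Gamma V'(z))|\,\mathbf 1_{\mathcal B}\big]\,dz. \tag{3.3}$$

To justify this for Lipschitz $V$, partition $\mathcal Y$ according to the first index $i$ with $V_i(z)\ne0$. Fix all columns of $\Gamma$ except the $i$th. The equation becomes

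$$\Gamma_i=\Big(z-\sum_{l\ne i}\Gamma_lV_l(z)\Big)\Big/V_i(z).$$

The right side is locally Lipschitz, and at a solution its derivative is $(I-\Gamma V')/V_i$. Apply the area formula with the Gaussian density of $\Gamma_i$, and then average over the other columns. This gives (3.3) and the claim about null sets.

Note also that $\gamma_\tau\le(t/\tau)^n\gamma_t\le3\gamma_t$ pointwise when $z\in\mathcal Y$.

**The determinant.** If a square matrix $\Psi$ has independent $N(0,\Sigma)$ rows, then

$$\mathbb E\det(A+\Psi)^2=\int_0^\infty e^{-\lambda}\det(A^TA+\lambda\Sigma)\,d\lambda. \tag{3.4}$$

Indeed, continuity and linear changes of variables reduce this to $\Sigma=I$ and diagonal $A$. The expansion of $\det(A+\Psi)$ in principal minors of $\Psi$ then has orthogonal terms. A minor of order $l$ has second moment $l!$, which proves (3.4).

Write $u=J(z)$. Let $X=\|\ell_r(u)\|/t$ in (a), and $X=\sqrt n/\sigma$ in (b). In both settings,

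$$X\ge\|u\|/\tau,\qquad X\ge\sqrt n/\sigma'. \tag{3.5}$$

By (3.2), formula (3.4) applies with $A=I-zV^TV'/\tau^2$ and $\Sigma\preceq V'^TV'$.

In (a), $\|V\|$ is constant, so $A=I$. Moreover, (2.6) gives $V'^TV'\preceq X^{-2}\Lambda^T(I+L^2\hat u\hat u^T)\Lambda$ almost everywhere. On $\{u=0\}$ both derivatives vanish almost everywhere.

In (b), $V'^TV'=X^{-2}\Lambda^T\Lambda$. The matrix $A$ is the identity on a hyperplane and has norm at most $1+3\sigma$. Hence $A^TA\preceq I+Cvv^T$ for some unit vector $v$.

In either setting, the rank-one term multiplies the determinant by at most a constant. Therefore

$$D(z)^2:=\mathbb E_z\det(I-\Gamma V')^2\le C\int_0^\infty e^{-\lambda}\det(I+\lambda X^{-2}\Lambda^T\Lambda)\,d\lambda. \tag{3.6}$$

Fix $\chi\in(\sigma'\omega,1)$ and put $\mathcal Y_1=\{z\in\mathcal Y:\operatorname{tr}\Lambda>\chi X^2\}$. Outside $\mathcal Y_1$, the determinant under the integral is at most $e^{\chi\lambda}$, so $D\le C$. By Cauchy–Schwarz, this part of (3.3) gives the first term of the lemma.

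**The exceptional set.** It remains to show that $\int_{\mathcal Y_1}\gamma_\tau D\,dz\le Ce^{-cn}$. Lemma 3.1 and (3.5) give $\mathbb P(tZ\in\mathcal Y_1)\le Ce^{-c_0n}$ for some $c_0>0$. On $\mathcal Y_1$ we also have $X^2\le n/\chi$.

Let $F(\lambda)=e^{-\lambda X^2/2}\det(I+\lambda\Lambda^T\Lambda)^{1/2}$. Its second factor is nondecreasing, so $\sup F\le\frac12X^2\int_0^\infty F$. By (3.6), $D^2\le CX^2\int_0^\infty F^2$, and hence $D\le CX^2\int_0^\infty F$. Substituting $\lambda=\kappa^2-1$ and using (2.4), we obtain on $\mathcal Y_1$

$$D(z)\le Cn\int_1^\infty\kappa\,e^{-(\kappa^2-1)X^2/2}\det\big(I+(\kappa-1)\Lambda\big)\,d\kappa. \tag{3.7}$$

The determinant here is at most $\kappa^n$. Thus the range $\kappa\le\kappa_0:=e^{c_0/2}$ contributes at most $Cne^{-c_0n/2}$ to the required integral.

For $\kappa>\kappa_0$, use the variable $\tilde z=z+(\kappa-1)u$, whose Jacobian is the determinant in (3.7). Put

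$$\alpha=\frac{(\kappa-1)\|u\|}{\tau},\quad\beta=(\kappa-1)X,\quad W=\frac{e^{1/n}\|\Pi_K\tilde z\|}{t},\quad W_0=e^{1/n}\omega\sqrt n.$$

By (3.5), $\alpha\le\beta$ and $X-W_0\ge c\sqrt n$. Since $u^T\tilde z\le\|u\|\,\|\Pi_K\tilde z\|$, expanding $\|z\|^2$ gives

$$\begin{aligned}
\log\frac{\gamma_\tau(z)e^{-(\kappa^2-1)X^2/2}}{\gamma_\tau(\tilde z)}
&\le\alpha W-\tfrac12\alpha^2-\tfrac12\beta^2-\beta X\\
&\le\alpha(W-W_0)-\alpha^2-\beta(X-W_0)\\
&\le\tfrac14(W-W_0)_+^2-c(\kappa-1)n.
\end{aligned}$$

Bound $\gamma_\tau(\tilde z)$ by $3\gamma_t(\tilde z)$ and change variables. Gaussian concentration gives

$$\mathbb E\exp\Big(\tfrac14e^{2/n}\big(\|\Pi_KZ\|-\omega\sqrt n\big)_+^2\Big)\le C.$$

The remaining contribution is therefore at most $Cn\int_{\kappa_0}^\infty\kappa e^{-c(\kappa-1)n}d\kappa$, which is exponentially small. □

## 4. Solvability and global convergence

We first analyze (2.8) for one value of $r$.

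**Lemma 4.1.** *There are $\rho\in(1/2,1)$ and $c_1>0$, depending only on $\sigma,\omega$, such that the following holds for each $r,\eta>0$. With $t=\sigma r/\sqrt n$, w.o.p. every solution $z^*$ of* (2.7) *satisfies*

$$\big|\,\|J(z^*)\|-\mathbb E\|J(tZ)\|\,\big|\le\eta r, \tag{4.1}$$

$$\|V_r(z_r^i)-V_r(z^*)\|\le2t\rho^i\qquad(0\le i\le c_1n). \tag{4.2}$$

*Proof.* By Lemma 3.3(a), it suffices to prove both statements w.o.p. when $z^*=tZ$ and $\Gamma$ has the conditional law (3.2). Under this law, (4.1) is Gaussian concentration.

Let $\nu=\lfloor c_1n\rfloor$ and $v_0=V_r(z^*)/t$. Extend $v_0$ successively to an orthonormal family $v_0,\dots,v_\nu$ such that

$$V_r(z^i_r)\in\operatorname{span}\{v_0,\dots,v_{i+1}\}\qquad(i<\nu).$$

The vector $v_{i+1}$ can be chosen as a function of $Z,\Gamma v_1,\dots,\Gamma v_i$. Given these vectors, $\Gamma v_{i+1}$ is standard Gaussian. Since $\Gamma v_0=Z$, the matrix $\Xi=(\Gamma v_0,\dots,\Gamma v_\nu)$ is standard Gaussian.

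Let $a_i$ be the coordinate vector of $V_r(z_r^i)$ in this family, and let $a^*=(t,0,\dots,0)$. For $i<\nu$,

$$z_r^{i+1}=\Xi a_i,\qquad z^*=\Xi a^*,\qquad\|a_i\|=t,\qquad\|a_i-a^*\|=\|V_r(z^i_r)-V_r(z^*)\|.$$

Consider $\mathcal S=\{a:\|a\|=t,\ \|a-a^*\|\ge e^{-n}t\}$. Split it into $O(n)$ dyadic ranges of $\|a-a^*\|$ and take a net in each. For $\eta'\in(0,1)$, this gives a fixed subset of at most $Cn(C/\eta')^{\nu+1}$ points that approximates each $a\in\mathcal S$ within $\eta'\|a-a^*\|$.

When $\|\Xi\|\le3\sqrt n$, the map $a\mapsto V_r(\Xi a)$ is $C$-Lipschitz by (2.6). Choose $\eta'$ and $\rho\in(1/2,1)$ with $\rho_1(1+\eta')+C\eta'\le\rho$. Then choose $c_1<1$ so small that Lemma 3.2, with $a'=a^*$, holds w.o.p. at all net points. It follows that, w.o.p., every $a$ of norm $t$ satisfies

$$\|V_r(\Xi a)-V_r(z^*)\|\le\max\{\rho\|a-a^*\|,\ Ce^{-n}t\}.$$

Since $\|a_0-a^*\|\le2t$ and $Ce^{-n}\le\rho^\nu$ for large $n$, induction proves (4.2). □

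**Lemma 4.2.** *Let $b>0$.*

(i) *If $\|\Gamma\|\le3\sqrt n$ and $0<r\le r_{\min}$, then $\|J(z)\|\ge2r$ throughout the range of $\Gamma V_r$. In particular, $r$ is low.*

(ii) *For each $r\ge r_{\max}$, w.o.p. all solutions of* (2.7) *satisfy $\|J(z)\|\le r-b$. In particular, $r$ is high.*

*Proof.* In (i), $\|z\|\le3\sigma r$, so $\|J(z)\|\ge b-3\sigma r\ge2r$.

For (ii), put $\mu^2=\mathbb E\|J(tZ)\|^2$. By (2.2) and Assumption 2.2,

$$\mu^2-2\mu b\le\mathbb E\|J(tZ)-J(0)\|^2\le t\,\mathbb E\,Z^TJ(tZ)\le t\omega\sqrt n\,\mu.$$

Hence $\mu\le2b+\sigma\omega r\le r-(1-\sigma\omega)r/2$. Apply (4.1) with $\eta=(1-\sigma\omega)/4$. □

**Theorem 4.1.** *Let Assumptions* 2.1 *and* 2.2 *hold. There are $c,C>0$, depending only on $\sigma$ and $\omega$, with the following properties.*

(i) *Problem* (1.2) *is solvable with probability at least $1-Ce^{-cn}$.*

(ii) *For $e^{-cn}\le\varepsilon\le1/2$, there are $k,j\le C\log(1/\varepsilon)$, depending only on $\sigma,\omega,\varepsilon$, for which Algorithm* 2.1 *solves at most $C\log^2(1/\varepsilon)$ monotone problems* (2.1). *With probability at least $1-Ce^{-cn}$ over $G$ and $g$, its output satisfies $x,s\ge0$, $xs=w$ and*

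$$Px+Q\big(s-E(I+\sigma G)E^Tx+E\Delta\big)+Ry=d,\qquad\|\Delta\|\le\varepsilon\|J(0)\|.$$

*In particular, both statements hold for all data satisfying Assumption* 2.1 *when $\sigma<\sqrt2$.*

*Proof.* If $b=0$, then $z=0$ solves (2.5), and Step 0 returns an exact solution. Let $b>0$. Statement (i) follows from Lemmas 2.2 and 4.2.

For (ii), suppose $k,j\le c_2n$ with $c_2\le c_1$ small. The algorithm only visits a deterministic grid of $2^j+1$ values of $r$. By a union bound, w.o.p. the following hold together: $\|\Gamma\|\le3\sqrt n$, Lemma 4.2(ii) at $r_{\max}$, and (4.2) on the whole grid. Work on this event.

For each grid value $r$ and any solution $z^*$ of (2.7),

$$\|z_r^k-z^*\|+\|z_r^{k+1}-z^*\|\le C\rho^kb. \tag{4.3}$$

Put $H(r)=\|J(z^k_r)\|-r$. Lemma 4.2 and (4.3) give $H(r_{\min})>0>H(r_{\max})$ once $k$ exceeds a constant. The bisection thus maintains $H(r_-)>0\ge H(r_+)$.

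The ratio $r_{\max}/r_{\min}$ is a constant, and $\|\ell_r\|\ge cr$. Hence $(z,r)\mapsto\Gamma V_r(z)$ is $C$-Lipschitz on $\mathbb R^n\times[r_{\min},r_{\max}]$. It follows that $H$ is $C^k$-Lipschitz. At the final value $r=r_-$, we therefore have $0<H(r)\le C^k2^{-j}b$.

Let $z=z^k_r$ and $u=J(z)$. Since $\|u\|>r$, we have $z_r^{k+1}=-\sigma rG\hat u$. The output satisfies the equation in (ii) with $\Delta=z+\sigma Gu$, and

$$\|\Delta\|\le\|z_r^k-z_r^{k+1}\|+3\sigma H(r)\le C\rho^kb+C^k2^{-j}b.$$

Choose $k=\lceil C_1\log(1/\varepsilon)\rceil$ and $j=\lceil C_2k\rceil$ with large constants $C_1,C_2$. Then $\|\Delta\|\le\varepsilon b$. If $\varepsilon\ge e^{-cn}$ with $c$ small, we also have $k,j\le c_2n$. The number of subproblems is at most $1+(j+1)(k+1)$. □

**Remark 4.1.** The proof uses only (2.2) and Assumption 2.2. By Minty's theorem [15, Chapter 12], (2.2) holds for $J=(I+T)^{-1}$ whenever $T$ is maximal monotone. Thus Theorem 4.1 applies to every inclusion

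$$0\in u+\sigma Gu+T(u),\qquad\operatorname{dom}T\subset K,$$

with evaluations of $J$ as subproblems. Self-dual cones have $\delta(K)=n/2$. The range $\sigma<\sqrt2$ therefore also applies to second-order and semidefinite cones.

## 5. The uniqueness threshold

In this section $K=\mathbb R^n_+$, $\omega=1/\sqrt2$ and $0<\sigma<\sqrt2$. Let $\zeta$ be a standard normal scalar, with density $\varphi$ and distribution function $\Phi$. Define $a_\sigma>0$ and $\Theta(\sigma)$ by

$$\mathbb E(\zeta+a_\sigma)_+^2=\sigma^{-2},\qquad\Theta(\sigma)=\tfrac12\big(\sigma+\sigma^2\Phi(a_\sigma)\big).$$

For $a=a_\sigma$, integration by parts gives

$$\sigma^2\Phi(a)=\big(1+a\,\mathbb E[\zeta+a\mid\zeta>-a]\big)^{-1}.$$

The conditional mean increases with $a$, while $a_\sigma$ decreases with $\sigma$. So $\Theta$ increases continuously from $0$ to $(1+\sqrt2)/2$. Let $\sigma_u$ be the unique root of $\Theta(\sigma)=1$. Numerically, $a_{\sigma_u}\approx0.2403$ and $\sigma_u\approx1.1765$.

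The constant comes from the following extremal property.

**Lemma 5.1.** *Let $a=a_\sigma$. There is $\lambda_a>0$ such that every nonnegative, nondecreasing, 1-Lipschitz function $F$ satisfies*

$$\mathbb EF(\zeta)^2-\sigma^{-2}\ge2\lambda_a\big(\mathbb E\,\zeta F(\zeta)-\Phi(a)\big).$$

*Proof.* Let $F_0(p)=(p+a)_+$ and $H(p)=\mathbb E[F_0(\zeta)\mathbf 1_{\zeta>p}]$. For $p\le-a$, $H$ is constant and $\varphi$ increases. For $p\ge-a$,

$$H(p)/\varphi(p)=1+a(1-\Phi(p))/\varphi(p).$$

The Mills ratio $(1-\Phi)/\varphi$ decreases, so $H/\varphi$ is nonincreasing on $\mathbb R$. Let $\lambda_a$ be its value at $-a$. Then $(F'-F_0')(H-\lambda_a\varphi)\ge0$ almost everywhere. Since $F(-\infty)\ge0=F_0(-\infty)$,

$$\mathbb EF^2-\mathbb EF_0^2\ge2\,\mathbb EF_0(F-F_0)\ge2\int(F'-F_0')H\ge2\lambda_a\int(F'-F_0')\varphi.$$

Stein's identity completes the proof. □

**Theorem 5.1.** *The constants below depend only on $\sigma$.*

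(i) *Let $\sigma<\sigma_u$, let Assumption* 2.1 *hold, and suppose $b=\|J(0)\|>0$. For each $B\ge2$, with probability at least $1-C(\log B)e^{-cn}$, all solutions of* (1.2) *with $\|E^Tx\|\le Bb$ have the same block $E^Tx$.*

(ii) *Let $\sigma_u<\sigma<\sqrt2$. For all large $n$ there are data satisfying Assumption* 2.1, *with $N>n$, $w=0$ and $b>0$, for which the following holds with probability at least $1-Ce^{-cn}$. Problem* (1.2) *has three solutions whose blocks $E^Tx$ are distinct and have norm at most $Cb$.*

*Proof of* (i). **Reduction to the sign of a determinant.** Add the normal cone of the ball $\{\|u\|\le Bb\}$ to the maximal monotone operator $J^{-1}-I$. The sum is maximal monotone because $J(0)$ is interior to the ball [15, Chapter 12]. Its resolvent satisfies (2.2), takes values in $\mathbb R^n_+$, and agrees with $J$ wherever $\|J\|\le Bb$. We may therefore assume $\|J\|\le Bb$ everywhere.

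The map $z\mapsto z+\sigma GJ(z)$ now has degree one on large balls. It has exactly one zero if it is differentiable with positive determinant at every zero.

When $\|G\|\le3$, every zero satisfies

$$\|z\|\le3\sigma\|J(z)\|,\qquad b/(1+3\sigma)\le\|J(z)\|\le Bb.$$

Such points are covered by $Cn\log B$ sets $\mathcal Y$ from setting (b). By Lemma 3.3, differentiability at the zeros holds almost surely, and it suffices to prove for each $t$ that

$$\int_{\mathcal Y}\gamma_t(z)\,\mathbb P_z\big(\det(I+\sigma G\Lambda)\le0\big)\,dz\le Ce^{-cn}. \tag{5.1}$$

**Typical points of $\mathcal Y$.** Put $z=tZ$, $u=J(z)$ and $f=u/t$. On $\mathcal Y$ we have $e^{-1/n}\sqrt n/\sigma\le\|f\|\le\sqrt n/\sigma$. If $\mathbb E\|f\|>(\sigma^{-1}+\eta)\sqrt n$, concentration proves (5.1). We may thus assume $\mathbb E\|f\|^2\le(\sigma^{-2}+O(\eta))n$.

By (2.2), each function $p\mapsto\mathbb E[f_i\mid Z_i=p]$ meets the hypotheses of Lemma 5.1. Summing over $i$ and using Jensen's inequality gives

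$$\mathbb E\,Z^Tf\le(\Phi(a_\sigma)+O(\eta))n.$$

Now $2Z^Tf=\|Z\|^2+\|f\|^2-\|Z-f\|^2$, and these three norms are 1-Lipschitz with means $O(\sqrt n)$. So a bound of the same form holds for $Z^Tf$ w.o.p.

Using (2.3) and Lemma 3.1, we conclude that outside a subset of $\mathcal Y$ of exponentially small Gaussian measure,

$$\frac{u^T\Lambda z}{\|u\|^2}\le\frac{f^TZ+\|f\|\,\|Z\|}{2\|f\|^2}\le\Theta(\sigma)+O(\eta),\qquad\frac{\sigma^2\|\Lambda\|_F^2}{n}\le\frac\sigma{\sqrt2}+O(\eta). \tag{5.2}$$

**The conditional determinant.** Fix $z\in\mathcal Y$ satisfying (5.2). By (3.2), under $\mathbb P_z$ we have

$$I+\sigma\Lambda G=I-S-\beta\hat u^T,\qquad S=-\sigma\Lambda\tilde G(I-\hat u\hat u^T),\qquad\beta=\frac{\Lambda z}{\|u\|}.$$

Here $\tilde G$ has the law of $G$, and $\|\beta\|\le3\sigma$.

Fix $\bar\rho\in((\sigma/\sqrt2)^{1/2},1)$ and put $\nu=\lfloor\eta^2n\rfloor$. For a fixed vector $v$, expose $\tilde G$ successively along the projections of $v,Sv,\dots,S^{\nu-1}v$ onto $\hat u^\perp$. As in Lemma 4.1, this gives an $n\times\nu$ standard Gaussian matrix $\Xi$ with

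$$S^{i+1}v=-\frac\sigma{\sqrt n}\Lambda\Xi\alpha_i,\qquad\|\alpha_i\|\le\|S^iv\|\qquad(i<\nu).$$

For small $\eta$, w.o.p. we have $\sigma\|\Lambda\Xi\|\le\bar\rho\sqrt n$ and $\|\Xi^T\Lambda^T\hat u\|\le2\eta\sqrt n$. Hence

$$\|S^iv\|\le\bar\rho^{\,i}\|v\|,\qquad|\hat u^TS^iv|\le2\sigma\eta\bar\rho^{\,i-1}\|v\|\qquad(1\le i\le\nu).$$

Apply this to $\beta$ and to the $n$ coordinate vectors. We get $\|S^i\|\le\sqrt n\,\bar\rho^{\,i}$ for $i\le\nu$. Thus $S$ has spectral radius below one, and $\sum_{i>\nu}\|S^i\|\le Cn\bar\rho^{\,\nu}\le\eta$. In particular, $\det(I-S)>0$ and

$$\hat u^T(I-S)^{-1}\beta\le\hat u^T\beta+O(\eta)\le\Theta(\sigma)+O(\eta)<1.$$

It follows that

$$\det(I+\sigma G\Lambda)=\det(I+\sigma\Lambda G)=\det(I-S)\big(1-\hat u^T(I-S)^{-1}\beta\big)>0.$$

This proves (5.1). □

*Proof of* (ii). **Two scalar profiles.** Use the inner product $\langle F,U\rangle=\mathbb EF(\zeta)U(\zeta)$, with norm $\|\cdot\|_2$. For $F_0=(\zeta+a_\sigma)_+$ and $U_0=(\zeta+\sigma F_0)/2$,

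$$\sigma\|F_0\|_2=1,\qquad\langle U_0,\zeta-U_0\rangle=0,\qquad\sigma^2\langle F_0,U_0\rangle=\Theta(\sigma)>1.$$

Multiply $U_0$ by a number slightly below one, which makes the middle quantity positive. Approximate the result by a smooth function $U$ of compact support. Approximate $F_0$ by

$$F=(1-\eta)\,\eta\log\big(1+e^{(\zeta+a')/\eta}\big),$$

with $\eta$ small and $a'$ near $a_\sigma$ chosen to preserve the norm. We obtain

$$\sigma\|F\|_2=1,\qquad\langle U,\zeta-U\rangle>0,\qquad\sigma^2\langle F,U\rangle>1,$$

with $F>0$ and $0<F'<1-\eta$.

For small $\theta>0$, put $t_\pm=1\pm\theta$, $F_\pm=F\pm\theta U$ and $S_\pm=t_\pm\zeta-F_\pm$. Then $F_\pm\ge0$, and $F_\pm$ and $S_\pm$ are nondecreasing. Moreover,

$$\sigma\|F_-\|_2<t_-,\qquad\sigma\|F_+\|_2>t_+,\qquad\langle F_+-F_-,S_+-S_-\rangle>0. \tag{5.3}$$

The first two inequalities follow from $\sigma\|F_\pm\|_2=1\pm\theta\sigma^2\langle F,U\rangle+O(\theta^2)$.

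**A monotone problem with these profiles.** Let $\bar z_i=\Phi^{-1}(i/(n+1))$. The empirical law of $\bar z$ tends to the normal law, together with its second moment. Put $u_\pm=F_\pm(\bar z)$ and $p_\pm=S_\pm(\bar z)$ componentwise. By (5.3), $(u_+-u_-)^T(p_+-p_-)>0$ for large $n$. Define

$$h(u)=\max_{\pm,\ \pi}\Big\{(\pi p_\pm)^Tu-\tfrac12p_\pm^T(u_++u_-)\Big\},$$

where $\pi$ runs over the permutation matrices. Write this as $h(u)=\max_l(Au+q)_l$.

Take $x=(u,\lambda)$, $s=(s',s'')$, $y\in\mathbb R$ and $w=0$, with the linear equations

$$s'=A^T\lambda,\qquad s''=ye-Au-q,\qquad e^T\lambda=1.$$

Here $\Delta x^T\Delta s=0$. Choosing $u,\lambda>0$ with $e^T\lambda=1$ and $y$ large verifies Assumption 2.1. Problem (2.1) is the optimality system for

$$J(z)=\arg\min_{u\ge0}\ \tfrac12\|u-z\|^2+h(u).$$

The vectors $u_\pm$ and $p_\pm$ are nondecreasing. The rearrangement inequality and $(u_+-u_-)^T(p_+-p_-)>0$ therefore give $p_\pm\in\partial h(u_\pm)$. Hence $J(t_\pm\bar z)=u_\pm$.

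The map $J$ is nonexpansive and commutes with permutations. The sorted vector $Z$ is within $o(\sqrt n)$ of $\bar z$ in mean. Consequently,

$$\mathbb E\|J(t_\pm Z)\|=\sqrt n\,\big(\|F_\pm\|_2+o(1)\big). \tag{5.4}$$

At $z=0$, problem (2.1) gives $J(0)+A^T\lambda\ge0$. Since $e^Tp_\pm=-n(\mathbb EF_\pm+o(1))$, we have $e^TJ(0)\ge cn$. Thus $b\ge c\sqrt n$.

**Three solutions.** Put

$$r_1=\frac{t_-\sqrt n}\sigma,\qquad r_2=\frac{t_+\sqrt n}\sigma,\qquad r_0=\min\{r_{\min},r_1/2\},\qquad r_3=\max\{r_{\max},2r_2\}.$$

By (4.1), (5.3) and (5.4), w.o.p. $r_1$ is high and $r_2$ is low. By Lemma 4.2, w.o.p. $r_0$ is low and $r_3$ is high. Lemma 2.2 gives a solution with $\|E^Tx\|$ in each of $(r_0,r_1)$, $(r_1,r_2)$ and $(r_2,r_3)$. Finally, $r_3\le Cb$. □

## 6. Conclusions

For every strictly feasible monotone wLCP and every fixed $\sigma<\sqrt2$, the perturbed problem (1.2) is solvable with overwhelming probability. It reduces to $O(\log^2(1/\varepsilon))$ monotone problems for relative residuals $\varepsilon\in[e^{-cn},1/2]$. Larger $\sigma$ is allowed when the feasible cone has smaller statistical dimension. Within the norm range of Theorem 5.1, uniqueness of the perturbed block holds for all data below $\sigma_u$, and fails for some data between $\sigma_u$ and $\sqrt2$.

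Several questions are not settled here. We have not proved that the condition $\sigma\omega<1$ is necessary, and our algorithmic bound concerns the residual rather than the distance to a solution. The example in Theorem 5.1(ii) uses unperturbed variables, so the uniqueness threshold may be larger when $N=n$. It would also be useful to know whether the Levenberg–Marquardt method of [10], applied directly to (1.2), has a comparable guarantee.
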